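# Quantum Hamiltonian Descent Has the Optimal Time-Averaged Rate for High-Dimensional Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Hamiltonian Descent (QHD) minimizes a $G$-Lipschitz convex function $f$ on $\mathbb R^d$, starting within distance $R$ of a minimizer, with error $O(\sqrt{dGR/B})$ once the potential has acted with integrated strength $B$. Chakrabarti et al. argued that this rate cannot be improved. Their argument covers ideal-scaling schedules and real initial states, and assumes that their Lyapunov bound is sharp.

We prove an unconditional lower bound on the error averaged along the evolution. For large $d$ and $d\le GRB\le d^{5/3}/\log^{2/3}d$, the rate of QHD is optimal up to a universal constant among all quantum dynamics that access $f$ through a term $b(t)f(x)$. The driver, schedule, initial state and workspace are arbitrary.

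The same argument applies to quantum stochastic convex bandits in which queries may be superposed and each round is charged at the queried point. With $G$, $R$ and the noise bound equal to one, the minimax regret after $n$ rounds is $\sqrt{dn}$, up to a factor $O(\sqrt{\log n})$, for $d\le n\le d^{5/3}/\log^{2/3}d$. Our bounds charge for intermediate states. They do not determine the cost of optimization when only the final state counts.

## 1 Introduction

A quantum particle whose potential energy is an objective function can be steered toward a minimizer by shifting the balance between its kinetic and potential terms. Quantum Hamiltonian Descent [LHLW23] does this with the Hamiltonian

$$H(t)=-a(t)\Delta+b(t)f(x),$$

using schedules from the continuous-time theory of acceleration [WWJ16]. Chakrabarti et al. [CHW+25] analyzed its cost on the following problem.

**Problem 1 (Unconstrained Convex Optimization).** Let $\mathcal F(G,R)$ be the set of convex $G$-Lipschitz functions on $\mathbb R^d$ that attain their minimum $f_\star$ at a point $x_\star$ with $\|x_\star\|\le R$. Given access to $f\in\mathcal F(G,R)$, find $x$ with $f(x)-f_\star\le\epsilon$.

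Evolution time is not a meaningful cost, because any schedule can be run faster. The invariant quantity is the *action* $B=\int|b(t)|\,dt$, which controls both the query count and the noise tolerance in [CHW+25]. Their Lyapunov analysis gives error $O(\sqrt{dGR/B})$ throughout the evolution.

There are reasons to hope for more. Phase estimation has error $1/B$ rather than $1/\sqrt B$, and QHD beats its Lyapunov bound on the harmonic oscillator. The authors of [CHW+25] ask whether complex initial states help. One could also replace the Laplacian, add ancillas or dissipation, or measure and feed back.

Our main contribution is to show that, in high dimension, none of these changes improves the worst-case time-averaged error by more than a constant. We construct convex functions with $k\asymp GR/\epsilon$ hidden directions that must be found in order. Finding each direction costs $\Omega(d)$ units of time-integrated potential energy. A state far from the minimizer can learn faster, but it pays for this in proportion.

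## 2 Results

We state the results for Hamiltonian dynamics first and for stochastic oracles second. Section 3 defines both models. Throughout, $c$, $C$ and $d_0$ denote positive universal constants, and logarithms are natural.

### 2.1 Hamiltonian Dynamics

Consider any evolution under $H_0(t)+b(t)f(x)$ on $[0,T]$, where the driver $H_0$ and the initial state do not depend on $f$. Define its *regret* as

$$\mathrm{Reg}(f)=\int_0^T|b(t)|\,\big(\langle f\rangle_t-f_\star\big)\,dt .$$

Thus $\mathrm{Reg}(f)/B$ is the error averaged along the evolution, with time measured by action. Our first result is a tradeoff between regret and action.

**Theorem 2.1.** *Let $d\ge d_0$ and $(\log d/d)^{1/3}\le\epsilon/(GR)\le1/100$. Suppose that, for every $f\in\mathcal F(G,R)$, measuring the position at time $T$ solves Problem 1 with probability at least $1/2$. Then some $f\in\mathcal F(G,R)$ satisfies*

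$$\mathrm{Reg}(f)+\epsilon B\ \ge\ c\,\frac{dGR}{\epsilon}.$$

In particular, if the average error is $O(\epsilon)$, as it is for QHD, then $B=\Omega(dGR/\epsilon^2)$. This is the action used in [CHW+25]. The next theorem needs no assumption about the output.

**Theorem 2.2.** *Let $d\ge d_0$. Every dynamics of action $B$ has*

$$\sup_{f\in\mathcal F(G,R)}\mathrm{Reg}(f)\ \ge\ c\,\min\Big\{GRB,\ \sqrt{dGRB},\ \frac{d^{4/3}}{\log^{1/3}d}\Big\}.$$

*QHD achieves $\mathrm{Reg}(f)\le3\min\{GRB,\sqrt{2dGRB}\}$. It is therefore optimal up to a constant whenever $GRB\le d^{5/3}/\log^{2/3}d$.*

The upper bound follows from [CHW+25], and the lower bound is our contribution. It limits every convergence proof that applies at all times, including Lyapunov proofs. Suppose a guarantee

$$\langle f\rangle_t-f_\star\le C'\,GR\,(1+GRB_t/d)^{-a}$$

holds at all times, where $B_t$ is the action spent by time $t$ and grows without bound, and $C'$ and $a$ do not depend on $d$. Integrating and letting $d\to\infty$ shows that $a\le1/2$.

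### 2.2 Stochastic Convex Bandits

Now suppose that $f$ is accessed through the quantum stochastic evaluation oracle of [CHW+25], with noise bounded by $\sigma$. Each call is one round. It is charged the expected excess $f(x)-f_\star$ of the query point, which may be in superposition. Let $\mathrm{Reg}^\star_n$ be the minimax total charge over $n$ rounds.

**Theorem 2.3.** *For $d\ge d_0$, $n\ge2$ and $\sigma>0$,*

$$\mathrm{Reg}^\star_n\ \ge\ c\,\min\Big\{GRn,\ \sqrt{\sigma GR\,dn},\ \frac{\sigma d^{4/3}}{\log^{1/3}d}\Big\}.$$

*If $\sigma\ge GR(1+\log n)/d$, then also $\mathrm{Reg}^\star_n\le C\sqrt{\sigma GR\,dn\log n}$.*

For $G=R=\sigma=1$, the regret is thus $\widetilde\Theta(\sqrt{dn})$ when $d\le n\le d^{5/3}/\log^{2/3}d$. Moreover, a regret bound of the form $d^{a}\,\mathrm{polylog}(dn)$ in this model requires $a\ge4/3$. The algorithm is a randomized discretization of QHD. It uses a continuous position register, and we count only its oracle calls.

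We do not determine the optimal regret at longer horizons.

### 2.3 Related Work

#### Comparison with Chakrabarti et al.

The closest result is the lower bound in [CHW+25, Theorem 2.3]. It minimizes, over the parameters of QHD, the action at which the Lyapunov bound reaches $\epsilon$. It then converts action into queries under a no-fast-forwarding assumption. Table 1 compares it with our results. We make no claim about fast-forwarding with an exact evaluation oracle.

| | [CHW+25] | This paper |
|---|---|---|
| Driver | Laplacian | Arbitrary |
| Schedule | Ideal scaling | Arbitrary |
| Initial state | Real | Arbitrary |
| Error measured | Lyapunov bound, assumed sharp | True time-averaged error |
| Passage to queries | Assumed, for evaluation oracles | Proved, for stochastic oracles |

*Table 1: Scope of the lower bounds.*

#### Other Related Works

With exact oracles, Garg et al. [GKNS21] proved that $\Omega((GR/\epsilon)^2)$ quantum queries are needed in high dimension. Augustino et al. [ACF+26] and Childs [Chi26] proved linear and nearly linear bounds in $d$ at high accuracy. These results count queries of unlimited precision, and do not give a product of $d$ and $1/\epsilon^2$. The phase-oracle lower bound for gradient estimation [GAW19] scales as $1/\epsilon$.

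Classical convex bandits on the unit ball have linear regret until $n\asymp d^2$. Their regret is $\Theta(\sqrt d\,n^{3/4})$ from there until $n\asymp d^{10/3}$ [FKM05, RH26]. Li and Zhang [LZ22] obtained quantum regret $\mathrm{poly}(d,\log n)$. Conventions for charging a quantum round vary, and our bounds concern charging the queried point. Liu, Li and Lui [LLL26] proved a lower bound of $\Omega(d^{3/2}\log(1+n/d^{3/2}))$ for quantum linear bandits. That setting has one classically chosen arm per round, which excludes QHD.

Our functions combine Nemirovski's chain [Nem94] with a version of the wall function of Bubeck et al. [BJL+19], which is also used in [GKNS21]. We make the offsets in the chain proportional to the wall. The proof is an adversary argument [Amb02, HLŠ07] that charges expected costs, as in [BY23]. It tracks the last hidden vector that has been disturbed, in the spirit of compressed-oracle proofs of sequential work [Zha19, CFHL21]. The main new step is the energy-weighted commutator bound in Proposition 4.3. The random query times in Section 6 are borrowed from continuized acceleration [EBB+21], and are related to qDRIFT [Cam19].

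## 3 Background

### 3.1 Preliminaries and Notation

The state space is $\mathcal H=L_2(\mathbb R^d,\nu)\otimes\mathcal K$. Here $\nu$ is any $\sigma$-finite Borel measure, such as Lebesgue measure or counting measure on a grid, and $\mathcal K$ is a separable workspace. Functions act by multiplication, and $\mathbf 1_E$ is the projector onto an event $E$. Measurements, randomness and dissipation are included by purification.

**Definition 3.1 (Dynamics).** A *dynamics* consists of a unit vector $\psi_0\in\mathcal H$, an integrable function $b:[0,T]\to\mathbb R$, and strongly measurable unitaries $U_f(t)$ with $U_f(0)=I$ for each $f\in\mathcal F(G,R)$. Whenever $f-g$ is bounded, they must satisfy Duhamel's formula

$$U_g(t)^{-1}U_f(t)\psi_0=\psi_0-i\int_0^t b(s)\,U_g(s)^{-1}(f-g)\,U_f(s)\psi_0\,ds. \tag{1}$$

We write $\langle f\rangle_t$ for the expectation of $f$ in the state $U_f(t)\psi_0$.

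Equation (1) is the only property of the evolution under $H_0(t)+b(t)f$ that we use. It also permits instantaneous gates that do not depend on $f$.

**Definition 3.2 (Bandit algorithm).** A *stochastic oracle with noise $\sigma$* is a unitary controlled by $x$. It maps a blank value register $|\bot\rangle$ to a state whose measured value $Y$ satisfies $\mathbb EY=f(x)$ and $|Y-f(x)|\le\sigma$. A bandit algorithm alternates oracle-independent unitaries with $n$ calls to the oracle or its inverse, possibly controlled. Its regret is the sum of $\langle f\rangle-f_\star$ over the states on which the calls are made. The worst case is taken over $f\in\mathcal F(G,R)$ and all such oracles.

### 3.2 A Low-Pass Filter on the Sphere

Let $\mathbb S$ be the unit sphere in $\mathbb R^m$ with its uniform probability measure, and let $L\succeq0$ be minus its Laplacian. We use two standard facts.

- For a unit vector $e$, $\Pr[|\langle v,e\rangle|>t]\le2e^{-mt^2/2}$ [Bal97].
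- If $e^{-2(m-1)t}\le1/3$, then $\|e^{-tL}u\|_4\le\|u\|_2$ [MW82].

**Lemma 3.3.** *Let $m-1\ge d/2$ and $0<\theta<1$. There is a rotation-invariant operator $K$ on $L_2(\mathbb S)$ with $0\preceq K\preceq I$ and $K1=1$ such that the following hold for every unit vector $e$, with $w=\langle v,e\rangle$.*

1. *$\|\mathbf 1_{|w|>\theta}K\|\le2e^{-\theta^2d/32}$.*
2. *If $J:[-1,1]\to\mathcal B(\mathcal K)$ is $\ell$-Lipschitz in operator norm, then $\|[K,J(w)]\|\le C\ell/(\theta d)$ on $L_2(\mathbb S)\otimes\mathcal K$.*

*Proof.* Put $M=(\theta d/8)^2$ and $S=(I+L/M)^{-1}$. Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\chi(1)=1$. Set $K=\chi(S)$.

A function $u$ in the range of $K$ involves only eigenvalues of $L$ below $M$. Hypercontractivity with $t=2/d$ gives $\|u\|_4\le e^{2M/d}\|u\|_2$. By Hölder's inequality,

$$\|\mathbf 1_{|w|>\theta}u\|_2\le\big(2e^{-\theta^2d/4}\big)^{1/4}e^{\theta^2d/32}\|u\|_2 ,$$

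which proves the first claim.

For the second, mollification lets us assume that $J$ is smooth. Given unit vectors $a,a'$, let $u=Sa$ and $u'=Sa'$. Integration by parts gives

$$\langle a,[S,J]a'\rangle=\frac{\langle u,JLu'\rangle-\langle Lu,Ju'\rangle}{M}=\frac{\langle u,\nabla J\cdot\nabla u'\rangle-\langle\nabla u,(\nabla J)u'\rangle}{M}.$$

The spectral theorem gives $\|u\|\le1$ and $\|\nabla u\|\le\sqrt M/2$, and likewise for $u'$. Since $|\nabla w|\le1$, we obtain $\|[S,J]\|\le\ell/\sqrt M$. Finally, write $\chi(S)=\int\hat\chi(t)e^{itS}dt$ and use $\|[e^{itS},J]\|\le|t|\,\|[S,J]\|$. ∎

## 4 Hard Potentials and a Commutator Bound

In this section $G=3$ and $R=1$. Call an integer $k$ *admissible* if

$$4\le k\le\Big(\frac{d}{512\log d}\Big)^{1/3}.$$

Fix such a $k$, and set

$$\gamma=k^{-1/2},\qquad\theta=\gamma/4,\qquad\delta=\frac1{4k},\qquad\alpha=\gamma\delta .$$

### 4.1 The Potentials

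Let $v=(v_1,\dots,v_k)$ be a uniformly random orthonormal $k$-tuple in $\mathbb R^d$, with law $\mu$. For $1\le i\le k$, define the *wall*

$$W_i(x)=\min_{z\in\mathbb R^i}\Big\{\Big\|x-\sum_{j\le i}z_jv_j\Big\|+\alpha\|z\|_1\Big\}=\max\big\{\langle y,x\rangle:\ \|y\|\le1,\ |\langle y,v_j\rangle|\le\alpha\text{ for }j\le i\big\}. \tag{2}$$

The two expressions agree by convex duality. The function $W_i$ is convex and $1$-Lipschitz, and it is at least the distance from $x$ to $\mathrm{span}(v_1,\dots,v_i)$. Define

$$g_i(x)=\max_{j\le i}\Big\{\Big(2-\frac jk\Big)\big(W_i(x)+\delta\big)-\gamma\langle v_j,x\rangle\Big\},$$

$$\phi(x)=\max\{\delta/2,\ 3\|x\|-3\},\qquad f_v=\max\{g_k,\phi\}.$$

We call the $j$th expression in the definition of $g_i$ its $j$th *piece*.

**Lemma 4.1.** *The functions $f_v$ and $\phi$ belong to $\mathcal F(3,1)$, and $\min f_v=\delta/2$. For $\|x\|\ge7$ we have $f_v(x)=\phi(x)$. For $\|x\|\le7$ we have $\max\{g_i(x),\phi(x)\}\le18$ for all $i$.*

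*Proof.* Each piece is convex, is $(5/2)$-Lipschitz, and is at most $\frac52\|x\|+\frac18$. This gives convexity, the Lipschitz bound and the last two claims.

The point $x_\star=\gamma\sum_jv_j$ has norm one, and $W_k(x_\star)\le\alpha\gamma k=\delta$. Every piece of $g_k(x_\star)$ is therefore at most $4\delta-\gamma^2=0$. Hence $f_v(x_\star)=\delta/2$, which is the minimum because $f_v\ge\phi\ge\delta/2$. ∎

Now fix $x$ with $\|x\|\le7$, and regard $F(v)=f_v(x)$ as a function of the hidden vectors. Put

$$r_i=\mathrm{dist}\big(x,\mathrm{span}(v_1,\dots,v_{i-1})\big),\qquad w_i=\langle v_i,x\rangle/r_i,$$

with $w_i=0$ if $r_i=0$.

The next lemma contains the geometry of the construction. While the correlation $w_i$ is small, the later vectors are hidden. In that range the sensitivity of $F$ to $v_i$ is $O(\gamma r_i)$, while its value is $\Omega(r_i)$.

**Lemma 4.2.** *For each $1\le i\le k$ there are a function $F_i(v_1,\dots,v_i)\in[\delta/2,18]$ and an event $\mathcal C_i$ with the following properties.*

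1. *For fixed $v_1,\dots,v_{i-1}$, $F_i$ is a $2\gamma r_i$-Lipschitz function of $w_i$, and $F_i\ge r_i/2$.*
2. *$\Pr[\mathcal C_i\mid v_1,\dots,v_i]\le4k\,e^{-d/(64k^3)}$.*
3. *$F=F_i$ outside the event $\mathcal B_i=\{|w_i|>\theta\}\cup\mathcal C_i$.*

*Moreover, $F<\delta$ implies $|w_k|>\theta$.*

*Proof.* Write $r=r_i$, $w=w_i$ and $y_j=\langle v_j,x\rangle$.

*Part 1.* The Euclidean norm in the first expression of (2) equals

$$\Big(\sum_{j<i}(y_j-z_j)^2+(z_i-rw)^2+r^2(1-w^2)\Big)^{1/2}. \tag{3}$$

So $\max\{g_i(x),\phi(x)\}$ depends on $v_i$ only through $w$. Define $F_i$ by evaluating this function at the point of $[-\theta,\theta]$ nearest to $w$. If $r=0$, part 1 is immediate, so assume $r>0$.

For $|w|\le\theta$, the minimum in (2) may be restricted to $|z_i|\le\theta r$, because clipping $z_i$ increases neither term. Expression (3) is at least $r\sqrt{1-\theta^2}\ge r/2$. Its derivative in $w$ therefore has magnitude at most $|z_i|r/(r/2)\le2\theta r$.

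It follows that $W_i$ is $2\theta r$-Lipschitz in $w$. Each piece then has Lipschitz constant at most $4\theta r+\gamma r=2\gamma r$. The $i$th piece is at least $r\sqrt{1-\theta^2}-\gamma\theta r\ge r/2$.

*Part 2.* Let $\mathcal C_i$ be the event that $W_k(x)\ne W_i(x)$, or that $|y_j|>\theta r$ for some $j>i$. Fix $v_1,\dots,v_i$ and a maximizer $y^\star$ in (2). If $|\langle y^\star,v_j\rangle|\le\alpha$ for all $j>i$, then $y^\star$ is feasible for $W_k$, and so $W_k(x)=W_i(x)$.

Conditionally, each $v_j$ with $j>i$ is uniform on the unit sphere of a space of dimension at least $d/2$. The projections of $y^\star$ and $x$ onto that space have norms at most $1$ and $r$. Since $\alpha\le\theta$, a union bound gives probability at most $4ke^{-d\alpha^2/4}=4ke^{-d/(64k^3)}$.

*Part 3.* Outside $\mathcal B_i$, the first $i$ pieces of $g_k$ are those of $g_i$. For $j>i$, the $j$th piece minus the $i$th is

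$$-\frac{j-i}{k}(W_i+\delta)+\gamma(y_i-y_j)\le-\frac r{2k}+2\gamma\theta r=0 .$$

Hence $g_k(x)=g_i(x)$.

Finally, if $F<\delta$, the $k$th piece gives $r_k\sqrt{1-w_k^2}\le W_k(x)<\gamma r_kw_k$. This forces $|w_k|>\theta$. ∎

### 4.2 The Progress Operator

On $L_2(\mu)$, let $E_i$ be conditional expectation given $v_1,\dots,v_i$, and put $E_{-1}=0$. These are increasing orthogonal projectors.

Given $v_1,\dots,v_{i-1}$, the vector $v_i$ is uniform on a sphere with $m=d-i+1$. Let $K_i$ apply the filter of Lemma 3.3 on that sphere to functions of $v_1,\dots,v_i$. Define

$$A_i=K_iE_i,\qquad A=\sum_{i=1}^{k-1}A_i .$$

Each $A_i$ is self-adjoint, and

$$0\preceq A_i\preceq E_i,\qquad A_iE_{i-1}=E_{i-1}A_i=E_{i-1}. \tag{4}$$

Informally, $A_i$ tests that a state depends on $v_i$ only at low frequency and does not depend on later vectors. Thus $A$ counts the stages that remain.

Lemma 3.3(1) and Lemma 4.2(2) give

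$$\|\mathbf 1_{\mathcal B_i}A_i\|\le\|\mathbf 1_{|w_i|>\theta}K_i\|+\|\mathbf 1_{\mathcal C_i}E_i\|\le2e^{-d/(512k)}+2\sqrt k\,e^{-d/(128k^3)} .$$

By admissibility and (4),

$$\|\mathbf 1_{\mathcal B_i}E_{i-1}\|\le\|\mathbf 1_{\mathcal B_i}A_i\|\le d^{-3}. \tag{5}$$

The following estimate is the core of the paper. Its right-hand side does not grow with $k$.

**Proposition 4.3.** *Let $x\in\mathbb R^d$ and $F(v)=f_v(x)$. If $\Theta:\mathbb R\to\mathcal B(\mathcal K)$ is $\beta$-Lipschitz in operator norm, then on $L_2(\mu)\otimes\mathcal K$,*

$$\big\|F^{-1/2}\,[\Theta(F),A]\,F^{-1/2}\big\|\le\frac{C\beta}{d}.$$

*Proof.* If $\|x\|>7$, then $F$ is constant and the commutator vanishes. So assume $\|x\|\le7$. By scaling and subtracting a constant operator, assume also that $\beta=1$ and $\Theta(0)=0$.

Put $P=\Theta(F)F^{-1/2}$ and $Q=F^{-1/2}$, which commute. Define $P_i$ and $Q_i$ in the same way from $F_i$. All these operators have norm at most $\sqrt{8k}$. The operator to be bounded is $\sum_{i<k}T_i$, where

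$$T_i=PA_iQ-QA_iP .$$

Write $\approx$ for equality up to $O(kd^{-3})$ in norm. The differences $P-P_i$ and $Q-Q_i$ vanish outside $\mathcal B_i$. By (5) and its adjoint, we may therefore exchange $P$ with $P_i$, or $Q$ with $Q_i$, whenever it stands next to $A_i$ or $E_{i-1}$.

*Step 1: each term is small.* The exchange rule gives

$$T_i\approx T_i':=Q_i\,[\Theta(F_i),A_i]\,Q_i=E_iT_i'E_i .$$

Fix $v_1,\dots,v_{i-1}$. If $r_i=0$, the commutator is zero. Otherwise, Lemma 4.2(1) and Lemma 3.3(2) bound the norm of $T_i'$ on this fiber by

$$\frac2{r_i}\cdot\frac{C\cdot2\gamma r_i}{\theta d}=\frac{16C}{d}.$$

Hence $\|T_i'\|\le16C/d$.

*Step 2: each term acts on two adjacent levels.* Let $i\ge2$. The ranges of $P_{i-1}E_{i-2}$ and $Q_{i-1}E_{i-2}$ consist of functions of $v_1,\dots,v_{i-1}$, which $A_i$ fixes. Therefore

$$T_iE_{i-2}\approx(PA_iQ_{i-1}-QA_iP_{i-1})E_{i-2}=(PQ_{i-1}-QP_{i-1})E_{i-2}\approx(PQ-QP)E_{i-2}=0 .$$

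In the same way,

$$E_{i-2}T_i\approx E_{i-2}(P_{i-1}Q-Q_{i-1}P)\approx0 .$$

Both conclusions are trivial for $i=1$. With $\Pi_i=E_i-E_{i-2}$, Step 1 now gives $T_i\approx\Pi_iT_i'\Pi_i$.

*Step 3: summation.* The projectors $\Pi_i$ with $i$ even are mutually orthogonal, and so are those with $i$ odd. Thus

$$\Big\|\sum_{i<k}T_i\Big\|\le2\max_i\|T_i'\|+O(k^2d^{-3})=O(1/d).\qquad\blacksquare$$

For a unit vector $\Psi\in L_2(\mu)\otimes\mathcal H$, write $\langle A\rangle_\Psi=\langle\Psi,A\Psi\rangle$. Call $\Psi$ *successful* if measuring $(v,x)$ gives $f_v(x)<\delta$ with probability at least $1/2$.

**Lemma 4.4.** *If $\Psi$ does not depend on $v$, then $\langle A\rangle_\Psi=k-1$. If $\Psi$ is successful, then $\langle A\rangle_\Psi\le\frac23(k-1)$.*

*Proof.* The first claim holds because $A_i1=1$.

For the second, let $\Gamma$ project onto $\{f_v(x)<\delta\}$ and put $E=E_{k-1}$. Applying the last claim of Lemma 4.2 and (5) for each $x$ gives $\|E\Gamma\|\le d^{-3}$. Hence

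$$\|E\Psi\|\le\|E\Gamma\Psi\|+\|(I-\Gamma)\Psi\|\le d^{-3}+2^{-1/2}\le\sqrt{2/3}.$$

By (4), $A\preceq(k-1)E$, which finishes the proof. ∎

## 5 Convex Optimization via Quantum Dynamics

Replacing $f(x)$ by $\frac{GR}{3}f(x/R)$ maps $\mathcal F(3,1)$ onto $\mathcal F(G,R)$. A dynamics of action $B$ for the latter class is a dynamics of action $B'=GRB/3$ for the former, with the same regret. We use this rescaling, and the analogous one to $\mathcal F(1,1)$, throughout.

### 5.1 Upper Bound from Continuous-Time Convergence

Let $p=-i\nabla$. We use the following case of [CHW+25, Theorem 5.1]. Suppose that positive schedules satisfy $\dot m_t=c_tm_t$ and $\dot\omega_t\le c_t\omega_t/2$. Then evolution from a Gaussian state under $c_t(p^2/2m_t+m_t\omega_t^2f)$ satisfies

$$\langle f\rangle_t-f_\star\le\frac{\mathcal E_0}{\omega_t^2},\qquad\mathcal E_0=\tfrac12\big\|(x-x_\star+p/m_0)\psi_0\big\|^2+\omega_0^2\big(\langle f\rangle_0-f_\star\big).$$

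For $G=R=1$, choose $m_t=\sqrt{d^2+2dt}$, $c_t=d/m_t^2$ and $\omega_t^2=m_t/d$. The Hamiltonian becomes

$$H(t)=\frac{d}{2m_t^3}\,p^2+f, \tag{6}$$

so time equals action. Let $\psi_0$ be the positive square root of the density of $N(0,I/d)$. Then $\|p\psi_0\|=d/2$ and $\|(x-x_\star)\psi_0\|\le\sqrt2$. The cross term vanishes because $\psi_0$ is real, so $\mathcal E_0\le\frac98+\sqrt2<3$. Therefore

$$\mathrm{Reg}(f)\le\int_0^B\frac{3\,dt}{\sqrt{1+2t/d}}\le3\min\{B,\sqrt{2dB}\}.$$

This is the upper bound in Theorem 2.2.

### 5.2 Lower Bounds for Arbitrary Dynamics

Fix a dynamics for $\mathcal F(3,1)$ with action $B'$, and an admissible $k$. Let $\Psi_t(v)=U_{f_v}(t)\psi_0$. The map $v\mapsto f_v-\phi$ is continuous in the supremum norm, so (1) shows that $\Psi_t$ is continuous in $v$. Thus $\Psi_t$ is a unit vector in $L_2(\mu)\otimes\mathcal H$. Write

$$e(t)=\mathbb E_v\langle f_v\rangle_t-\delta/2$$

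for the mean error at time $t$.

**Lemma 5.1.** *The function $t\mapsto\langle A\rangle_{\Psi_t}$ is absolutely continuous. If $\langle A\rangle_{\Psi_t}\le\frac23(k-1)$, then*

$$\int_0^t|b(s)|\,\big(e(s)+\delta/2\big)\,ds\ \ge\ c\,dk .$$

*Proof.* Let $D$ be multiplication by the bounded function $f_v(x)-\phi(x)$. By (1) with $g=\phi$, the vector $U_\phi(t)^{-1}\Psi_t$ is absolutely continuous. Since $U_\phi(t)$ commutes with $A$, the function $\langle A\rangle_{\Psi_t}$ is absolutely continuous too, and for almost every $t$,

$$\frac{d}{dt}\langle A\rangle_{\Psi_t}=i\,b(t)\,\langle\Psi_t,[D,A]\Psi_t\rangle .$$

For fixed $x$, the scalar $\phi(x)$ commutes with $A$, so $[D,A]=[F,A]$. Proposition 4.3 with $\Theta(y)=yI$ gives $|\langle u,[F,A]u\rangle|\le\frac Cd\langle u,Fu\rangle$ for every $u$. Integrating over $x$,

$$\Big|\frac d{dt}\langle A\rangle_{\Psi_t}\Big|\le\frac Cd\,|b(t)|\,\big(e(t)+\delta/2\big).$$

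By Lemma 4.4, the total decrease is at least $(k-1)/3\ge k/4$. ∎

*Proof of Theorem 2.1.* Take $k=\lfloor GR/(25\epsilon)\rfloor$. It is admissible and at least $GR/(50\epsilon)$. After rescaling, the target accuracy is

$$\frac{3\epsilon}{GR}\le\frac3{25k}<\frac\delta2 .$$

So $\Psi_T$ is successful. Lemmas 4.4 and 5.1 give $\mathbb E_v\mathrm{Reg}(f_v)+\delta B'/2\ge c\,dk$. Finally, $\delta B'/2=GRB/(24k)\le3\epsilon B$. ∎

*Proof of the lower bound in Theorem 2.2.* We first show that, for every admissible $k$,

$$\mathbb E_v\mathrm{Reg}(f_v)\ge c\min\{dk,\ B'/k\}. \tag{7}$$

Whenever $\Psi_t$ is not successful, $e(t)\ge\delta/4$. If no time is successful, the mean regret is therefore at least $B'/(16k)$.

Otherwise, let $t_\star$ be the infimum of the successful times. By continuity and Lemma 4.4, Lemma 5.1 applies at $t_\star$. For $s<t_\star$ we have $e(s)+\delta/2\le3e(s)$. The mean regret is thus $\Omega(dk)$, which proves (7).

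For $d\ge d_0$, admissible integers exist. Choose the one nearest to $\sqrt{B'/d}$. Then (7) gives:

- $\Omega(B')$ if $\sqrt{B'/d}$ lies below the admissible range;
- $\Omega(\sqrt{dB'})$ if it lies inside;
- $\Omega(d^{4/3}/\log^{1/3}d)$ if it lies above. ∎

## 6 Application to Stochastic Convex Bandits

We now prove Theorem 2.3.

### 6.1 Lower Bound

Rescale to $\mathcal F(3,1)$, so that the noise bound becomes $\sigma'=3\sigma/(GR)$. Take the value register to be $\mathbb C|\bot\rangle\oplus L_2(\mathbb R)$, and define

$$\varphi_y(z)=\frac{1}{\sqrt{\sigma'}}\cos\Big(\frac{\pi(z-y)}{2\sigma'}\Big)\mathbf 1_{|z-y|\le\sigma'},\qquad O(y)=I-\big(|\bot\rangle-|\varphi_y\rangle\big)\big(\langle\bot|-\langle\varphi_y|\big).$$

The operator $O(y)$ is a reflection that exchanges $|\bot\rangle$ and $|\varphi_y\rangle$. Hence $O(f(x))$ is a valid stochastic oracle.

Since $\|\partial_y\varphi_y\|=\pi/(2\sigma')$, the map $y\mapsto O(y)$ is $\beta$-Lipschitz with $\beta=5/\sigma'$. The same holds for its inverse and its controlled versions.

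Now $O(F)^\dagger AO(F)-A=O(F)^\dagger[A,O(F)]$, and $O(F)$ commutes with $F^{1/2}$. By Proposition 4.3, a call on a state $\Psi$ changes $\langle A\rangle_\Psi$ by at most

$$\frac{C\beta}{d}\,\langle\Psi,f_v(x)\Psi\rangle .$$

The other gates leave $\langle A\rangle_\Psi$ unchanged.

Let $\rho$ be the regret averaged over $v$. If no call is made on a successful state, then $\rho\ge n\delta/4$. Otherwise, $\langle A\rangle$ falls by at least $k/4$ before the first such call. In each earlier round, $\langle\Psi,f_v(x)\Psi\rangle$ is at most three times that round's mean regret. In both cases,

$$\beta\rho\ge c\min\{dk,\ \beta n/k\}.$$

Choose $k$ as in the proof of Theorem 2.2, with $B'=\beta n$. The regret in the original units is $GR\rho/3=\sigma\beta\rho/5$, which gives the stated lower bound. ∎

### 6.2 Upper Bound

Take $G=R=1$, and normalize $f_\star=0$ in the analysis. We replace the potential term of (6) by kicks at random times.

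**Algorithm 1 (QHD with random kicks).** The inputs are a strength $s>0$ and a number of kicks $N$.

1. Prepare the Gaussian $\psi_0$ of Section 5.1, and set $t_0=0$.
2. For $j=1,\dots,N$:
   - Draw an independent exponential variable $\tau_j$ with mean $s$, and set $t_j=t_{j-1}+\tau_j$.
   - Evolve under $\frac{d}{2m_t^3}p^2$ from $t_{j-1}$ to $t_j$.
   - Apply $e^{-isf}$, and call the resulting state $\psi_j$.

**Lemma 6.1.** *If $s\le d/(1+\log N)$, then*

$$\sum_{j=1}^N\mathbb E\langle f\rangle_{\psi_j}=O\big(\sqrt{dN/s}\big).$$

*Moreover, $\|x\psi_j\|\le j+2$ for every choice of the times.*

*Proof.* Both operations preserve the space of states with $\|x\psi\|+\|p\psi\|<\infty$. The identities below hold on this space by approximation with Schwartz functions. Put

$$Z_t=x-x_\star+\frac p{m_t},\qquad\mathcal E=\tfrac12\|Z_t\psi\|^2+\frac{m_t}{d}\langle f\rangle,\qquad J=\frac1{m_t}\,\mathrm{Re}\,\langle(\nabla f)\psi,Z_t\psi\rangle .$$

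Between kicks, $\|Z_t\psi\|$ is constant, because $\frac{d}{dt}m_t^{-1}=-d/m_t^3$. Convexity gives $f\le\langle\nabla f,x-x_\star\rangle$ almost everywhere, so

$$\dot{\mathcal E}=\frac{\langle f\rangle}{m_t}+\frac{\mathrm{Re}\,\langle(\nabla f)\psi,p\psi\rangle}{m_t^2}\le J .$$

A kick replaces $p$ by $p-s\nabla f$. It therefore increases $\mathcal E$ by at most $-sJ+s^2/(2m_t^2)$, with $J$ evaluated just before the kick.

Condition on the past. Along the next free evolution, $J$ is a bounded deterministic function of the elapsed time $u$, and

$$\mathbb E\int_0^{\tau_j}J(u)\,du=\int_0^\infty e^{-u/s}J(u)\,du=s\,\mathbb EJ(\tau_j).$$

The terms involving $J$ thus cancel in expectation. For $l\ge2$ we have $\mathbb E[1/t_l]=1/(s(l-1))$, so the value of $\mathcal E$ after the $j$th kick satisfies

$$\mathbb E\,\mathcal E_j\le3+\frac{s^2}{2d^2}+\sum_{l=2}^N\frac{s}{4d(l-1)}\le4 .$$

For every choice of the times, $\|p\psi\|\le d/2+js$ through the $j$th kick. Also $\int_0^\infty(d/m_t^3)\,dt=1/d$. Since $s\le d$, both $\|x\psi_j\|$ and $\|(x-x_\star)\psi_j\|$ are at most $j+2$.

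A Chernoff bound gives $\Pr[t_j<js/2]\le e^{-j/6}$. On the complementary event, $m_{t_j}/d\ge\sqrt{js/d}$. Hence

$$\mathbb E\langle f\rangle_{\psi_j}\le4\sqrt{d/(js)}+(j+2)e^{-j/6}.$$

Summing over $j$ proves the lemma. ∎

To implement a kick, we use [GAW19, Theorem 14]. It states that a unitary which, controlled on $z$, sets a flag with probability $P(z)$ yields the phase $e^{iP(z)}$ to error $\eta$ with $O(\log(1/\eta))$ calls to that unitary and its inverse.

Set $s=1/(4\sigma)$. The hypothesis on $\sigma$ ensures that Lemma 6.1 applies for $N\le n$. Call the oracle once, and keep its value $y_0$ coherently. A second call gives a value $Y$, with which we set a flag with probability $\frac12+s(Y-y_0)\in[0,1]$. The overall flag probability is

$$P(x,y_0)=\tfrac12+s\big(f(x)-y_0\big).$$

Apply $e^{-iP}$ and the known phase $e^{i/2-isy_0}$, and then undo the first call. This implements $e^{-isf(x)}$ to error $\eta$. Every call is made at $x$, and the distribution of $x$ does not change during the routine.

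Since $f$ is unbounded, we also limit the query radius. Put $D=n^5$ and $\eta=1/D$. When $\|x\|>D$, make the calls at the origin instead, adding an atom there to $\nu$. Each kick costs $q=\Theta(\log n)$ calls. Take $N=\lceil n/q\rceil$ and stop after $n$ calls.

By Lemma 6.1, the $j$th implemented kick has error at most $\eta+2(j+2)/D$ on the ideal state. The actual state $\widetilde\psi$ therefore stays within $O(n^2/D)$ of the ideal state $\psi$.

The charge for a call is a function $h$ with $0\le h\le D+1$ and $h\le f+\mathbf 1_{\|x\|>D}$. So

$$\langle h\rangle_{\widetilde\psi}\le2\langle h\rangle_\psi+2(D+1)\|\widetilde\psi-\psi\|^2\le2\langle f\rangle_\psi+O(1/n).$$

The total regret is $O\big(q\sqrt{dN/s}+1\big)=O(\sqrt{\sigma dn\log n})$. Rescaling completes the proof of Theorem 2.3. ∎

## References

- [ACF+26] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.
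- [Amb02] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.
- [Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- [BJL+19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- [BY23] A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.
- [Cam19] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 2019.
- [CFHL21] K.-M. Chung, S. Fehr, Y.-H. Huang, T.-N. Liao. On the compressed-oracle technique, and post-quantum security of proofs of sequential work. *EUROCRYPT*, 2021.
- [Chi26] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.
- [CHW+25] S. Chakrabarti, D. Herman, J. Watkins, E. Fontana, B. Augustino, J. L. Kim, M. Pistoia. On speedups for convex optimization via quantum dynamics. arXiv:2503.24332. Theorem numbers follow the June 2025 version.
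- [EBB+21] M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. *NeurIPS*, 2021.
- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- [GAW19] A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019; arXiv:1711.00465.
- [GKNS21] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- [HLŠ07] P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. *STOC*, 2007.
- [LHLW23] J. Leng, E. Hickman, J. Li, X. Wu. Quantum Hamiltonian descent. arXiv:2303.01471.
- [LLL26] M. Liu, Z. Li, J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237.
- [LZ22] T. Li, R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. arXiv:2209.12897.
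- [MW82] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48, 1982.
- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
- [RH26] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.
- [WWJ16] A. Wibisono, A. Wilson, M. Jordan. A variational perspective on accelerated methods in optimization. *PNAS* 113, 2016.
- [Zha19] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO*, 2019.
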